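\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Abelian Neural Networks in Mean Error:\\ Universality and the Optimal Jacobian Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abelian group and semigroup networks conjugate addition or elementwise multiplication on $\R^d$ by an invertible network $\phi$, so they are exactly associative.
We show that for $d\ge2$ this does not restrict what they approximate in $L^p$, $1\le p<\infty$.
On a cube, one network of either kind approximates arbitrary permutation invariant functions, prescribed independently at finitely many input sizes greater than one.
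For the group network we determine the cost in terms of the ratio $J$ between the largest and smallest Jacobian determinants of $\phi$.
With no limit on network size, the worst-case error for bounded Lipschitz functions of $n$ inputs is $\Theta(J^{-1/((n-1)d+\max\{d,p\})})$ for fixed $n,d,p$.
The lower bound holds for all homeomorphisms, and a coupling flow with one non-additive layer attains it.
The same ratio governs size generalization: for nonexpansive targets and a fixed larger size, the $L^p$ error on pairs bounds the truncated $L^p$ error with a factor of order $J^{1/p}$, which is optimal.
The semigroup network has no such guarantee, since it is universal already with $J=1$.
\end{abstract}

\section{Introduction}
An architecture with a built-in algebraic law is expected to lose some expressive power and to gain some ability to generalize.
Both effects depend on how error is measured.
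Approximation theorems often use the supremum norm, whereas training minimizes an average.
Permutation invariance survives limits in either sense.
Associativity is more delicate, because it evaluates a function at that function's own outputs.

\citet{abe} introduced two exactly associative models on $\R^d$, the Abelian group network $\phi^{-1}(\phi(\bm x)+\phi(\bm y))$ and the Abelian semigroup network $\phi^{-1}(\phi(\bm x)\otimes\phi(\bm y))$.
Here $\phi$ is an invertible network and $\otimes$ is the elementwise product.
They proved that the first model approximates every Abelian Lie group operation on $\R^d$ uniformly on compact sets, and that uniform accuracy on small multisets carries over to large ones.
They left the expressive power of the second model open and obtained no size-generalization bound for it.

This paper determines how far these results extend to mean error in dimension $d\ge2$.
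Universality extends as far as symmetry allows.
Both models approximate every permutation invariant function in $L^p$, including non-associative operations such as $(\bm x+\bm y)/2$, and their behavior on triples can be chosen independently of their behavior on pairs.
The network does this by placing almost all of its outputs in a set of very small volume, where an average over inputs does not notice what associativity forces.

Our main result is a sharp lower bound on the price of this mechanism.
For a group network to reach error $\epsilon$ on all bounded Lipschitz functions of $n$ inputs, the Jacobian determinant of $\phi$ must be allowed to vary by a factor of order
\begin{equation}
    \epsilon^{-(n-1)d-\max\{d,p\}},
\end{equation}
and this order suffices.
For root mean squared error the factor is $\epsilon^{-nd}$.
Once $p$ exceeds $d$, associativity imposes an additional cost, whose exponent diverges as $p\to\infty$.
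We also find the optimal dependence of mean-error size generalization on the same quantity.

\section{Preliminaries and Related Work}
\subsection{Definitions}
\subsubsection{Notations}
Unless stated otherwise, $d\ge2$, $n\ge2$ and $1\le p<\infty$.
We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean norm, $\bm e_j$ for the $j$-th unit vector, and $|A|$ for the volume of a Borel set.
The input domain is $\K=[0,1)^d$, and $\|f\|_p=(\int_{\K^k}\|f\|^p)^{1/p}$ for $f:\K^k\to\R^d$.
Such a function is permutation invariant if reordering its $k$ arguments does not change its value.
Let $\mathcal F_k$ be the class of permutation invariant $1$-Lipschitz functions $\K^k\to[0,1]^d$.

\subsubsection{Abelian Networks}
An Abelian semigroup operation is a commutative and associative binary operation.
For a bijection $\phi:\R^d\to\R^d$, the group and semigroup networks on $k$ inputs are
\begin{align}
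    F_k^\phi(\bm x_1,\dots,\bm x_k)&=\phi^{-1}\bigl(\phi(\bm x_1)+\dots+\phi(\bm x_k)\bigr),\\
    S_k^\phi(\bm x_1,\dots,\bm x_k)&=\phi^{-1}\bigl(\phi(\bm x_1)\otimes\dots\otimes\phi(\bm x_k)\bigr).
\end{align}
They are the iterates of the Abelian semigroup operations $F_2^\phi$ and $S_2^\phi$.

\subsection{Invertible Neural Networks}
\subsubsection{Coupling Flows}
A coupling layer changes one coordinate by
\begin{equation}\label{eq:layer}
    x_j\mapsto e^{\alpha(\bm x_{-j})}x_j+\beta(\bm x_{-j}),
\end{equation}
where $\alpha,\beta$ are ReLU networks of the other coordinates $\bm x_{-j}$.
It is additive if $\alpha=0$, and then it preserves volume.
A coupling flow is a finite composition of coupling layers.
Additive layers are those of NICE \citep{nice}.
General ones are used in Glow \citep{glow}, which \citet{abe} chose for their word analogy model.

\subsubsection{Jacobian Ratio}
The \emph{Jacobian ratio} $J(\phi)$ of a homeomorphism $\phi$ of $\R^d$ is the least $J$ for which some $\lambda>0$ satisfies
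\begin{equation}\label{eq:ratio}
    \lambda|A|\le|\phi(A)|\le J\lambda|A|\qquad\text{for all Borel sets }A.
\end{equation}
It is $\infty$ if there is no such $J$.
For a diffeomorphism or a coupling flow, it is the essential supremum of $|\det D\phi|$ divided by the essential infimum.
Composing $\phi$ with an invertible affine map does not change it.
If $\phi$ and $\phi^{-1}$ have Lipschitz constants $K_1$ and $K_2$, then $J(\phi)\le(K_1K_2)^d$.

\subsection{Related Work}
\subsubsection{Neural Networks for Multisets}
The closest work is \citet{abe}.
\citet{ong} regard exact associativity as a restriction on expressive power and encourage it through a penalty instead.
DeepSets \citep{zaheer} have the form $\rho(\sum_i\phi(\bm x_i))$ with a free decoder $\rho$.
Their universality in the supremum norm requires latent dimension at least $n$ when $d=1$ \citep{wagstaff}, and at least $d(n-1)$ in general \citep{syed}.
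\citet{rates} give approximation rates for them.
In $L^p$, a free decoder permits the familiar strategy of quantizing the inputs and looking up the answer; compare \citet{zaheer} for countable domains and \citet{yun} for transformers.
Our upper bounds use this strategy under two further constraints: $\rho=\phi^{-1}$, and a budget for $J(\phi)$.

\subsubsection{Expressive Power of Flows}
Affine coupling flows approximate $C^2$-diffeomorphisms in $L^p$ \citep{teshima}.
\citet{koehler} study the depth and conditioning they need.
\citet{draxler} show that volume-preserving flows are not universal for densities in KL divergence, and that one layer that changes volume repairs this.
These results concern the map $\phi$ or the density it induces.
We know of no earlier approximation rate, in terms of $J(\phi)$, for the operation that $\phi$ induces.

\subsubsection{Sources of the Proof Techniques}
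Approximation by permutations of small cubes goes back to \citet{lax}; see also \citet{brenier}.
Sets of integers with distinct $n$-fold sums are classical \citep{bose}.
We count patterns of equal sums by the linear algebra argument of \citet{konyagin} and \citet{green}.
Making a density nearly uniform modulo a random lattice is a continuous form of the leftover hash lemma \citep{ill}, used for Gaussians by \citet{ling}.

\section{Main Results}
We begin with universality, then give the optimal rate, and end with size generalization.

\subsection{Universality without Algebraic Assumptions}
If continuous associative operations on $\R^d$ converge uniformly on compact sets, their limit is associative.
The next theorem therefore has no analogue in the supremum norm.

\begin{theorem}[$L^p$-Universality of Abelian Networks]\label{thm:universal}
Let $d,n\ge2$, $1\le p<\infty$ and $\epsilon>0$.
For $k=2,\dots,n$, let $f_k\in L^p(\K^k;\R^d)$ be permutation invariant.
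\begin{enumerate}
\item[(i)] Some coupling flow $\phi$ with at most one non-additive layer satisfies $\|F_k^\phi-f_k\|_p<\epsilon$ for all $k=2,\dots,n$.
\item[(ii)] Some coupling flow $\phi$ with only additive layers satisfies $\|S_k^\phi-f_k\|_p<\epsilon$ for all $k=2,\dots,n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:upper}.
Any other compact domain is handled by first mapping it affinely into $\K$, which leaves $J(\phi)$ unchanged.
Part (ii) thus answers the question of \citet{abe} on the semigroup network for $L^p$-universality in dimension $d\ge2$.

The assumption $d\ge2$ is necessary.
For a homeomorphism of $\R$, both $F_2^\phi(\cdot,y)$ and $S_2^\phi(\cdot,y)$ are monotone for each $y$.
The functions $x\mapsto|x-y|$ with $y\in[1/3,2/3]$ stay a fixed $L^p$ distance from all monotone functions on $[0,1]$, so neither model approximates $|x-y|$.

\subsection{Optimal Rate for the Abelian Group Network}
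Unlike the semigroup network, the group network has to distort volume in order to be universal.

\begin{theorem}[Optimal Rate in the Jacobian Ratio]\label{thm:rate}
Let $d,n\ge2$, $1\le p<\infty$ and
\begin{equation}
    \kappa=(n-1)d+\max\{d,p\}.
\end{equation}
There are $c,C>0$, depending only on $n,d,p$, such that the following hold for every $J\ge1$.
\begin{enumerate}
\item[(i)] For any $f_k\in\mathcal F_k$, $k=2,\dots,n$, some coupling flow $\phi$ with at most one non-additive layer and $J(\phi)\le J$ satisfies
\begin{equation}
    \|F_k^\phi-f_k\|_p\le CJ^{-1/\kappa}\qquad(k=2,\dots,n).
\end{equation}
\item[(ii)] There is $f\in\mathcal F_n$ such that every homeomorphism $\phi$ of $\R^d$ with $J(\phi)\le J$ satisfies
\begin{equation}
    \|F_n^\phi-f\|_p\ge cJ^{-1/\kappa}.
\end{equation}
If $n=2$ and $p\le d$, then $f$ can be taken to be the restriction of a $1$-Lipschitz Abelian semigroup operation on $\R^d$.
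\end{enumerate}
\end{theorem}

Parts (i) and (ii) are proved in Appendices~\ref{sec:upper} and~\ref{sec:lower}.
The lower bound does not depend on the architecture of $\phi$.
It shows that worst-case error $\epsilon$ requires $K_1K_2=\Omega(\epsilon^{-\kappa/d})$.
Likewise, if the log-determinant of each layer is clamped to $[-B,B]$, then at least $(\kappa\log(1/\epsilon)-O(1))/(2B)$ layers are needed, however wide they are.

The main step is the following statement, where $*$ denotes convolution.
Roughly, a decoder that reads a random table from a sum needs a separate piece of volume for a constant fraction of the entries.

\begin{proposition}[Volume Needed to Decode a Sum]\label{prop:table}
Let $d,n\ge2$.
There is $c_n>0$ such that, for every sufficiently large $M$, some table $\sigma:[M]^n\to\{-1,1\}$ has the following property.
Let $w_{k,i}$, for $k\in[n]$ and $i\in[M]$, be any probability densities on $\R^d$ with a common upper bound $\Delta$.
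If a Borel function $G:\R^d\to\{-1,0,1\}$ satisfies
\begin{equation}\label{eq:cor}
    \frac1{M^n}\sum_{\bm i\in[M]^n}\sigma(\bm i)\int G\cdot(w_{1,i_1}*\dots*w_{n,i_n})\ge\frac14,
\end{equation}
then $|\{G\ne0\}|\ge c_nM^n/\Delta$.
\end{proposition}

The proof is in Appendix~\ref{sec:table}.
Since the densities and the decoder have no regularity, we cannot count them directly.
We first restrict them to random cosets of a lattice and count what remains.

The proposition explains the exponent $\kappa$.
At accuracy $\epsilon$, a Lipschitz function can store a table with $M\asymp\epsilon^{-d}$.
Any set that receives a substantial share of the corresponding outputs then has volume at least of order $\epsilon^{-(n-1)d}/J$.
For our target, one such set lies in a ball of radius $O(\epsilon)$, so its volume is $O(\epsilon^d)$.
Associativity also forces errors of constant size when points of this set are used as inputs, so its volume is $O(\epsilon^p)$.

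\subsection{Size Generalization in Mean Error}
The size-generalization theorem of \citet{abe} assumes a small error on \emph{every} small multiset.
By Theorem~\ref{thm:universal}, a small mean error alone implies nothing about larger sizes.
A bound on the Jacobian ratio restores a guarantee, with no Lipschitz assumption on $\phi$.

\begin{theorem}[Size Generalization in Mean Error]\label{thm:size}
Let $d\ge2$, $b\ge3$ and $1\le p<\infty$.
\begin{enumerate}
\item[(i)] Let $\circ$ be an Abelian semigroup operation on $\R^d$ that is $1$-Lipschitz in each argument, and put $f_k(\bm x_1,\dots,\bm x_k)=\bm x_1\circ\dots\circ\bm x_k$.
Let $\Omega$ be a Borel set containing all points within distance $1$ of $\bigcup_{1\le k<b}f_k(\K^k)$.
If a homeomorphism $\phi$ satisfies $J(\phi)\le J$ and $\int_{\Omega\times\K}\|F_2^\phi-f_2\|^p\le\epsilon^p$, then
\begin{equation}\label{eq:size}
    \Bigl(\int_{\K^b}\min\{1,\|F_b^\phi-f_b\|\}^p\Bigr)^{1/p}\le(b-1)J^{1/p}\epsilon.
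\end{equation}
\item[(ii)] Let $\circ$ be addition, $J\ge8b^3$ and $0<t\le1$.
There is a piecewise linear homeomorphism $\phi$ with $J(\phi)\le J$ and the following two properties.
For $2\le k<b$, the $L^p$ norm of $F_k^\phi-f_k$ on every translate of $\K^k$ is at most $C_btJ^{-1/p}$, where $C_b$ depends only on $b$.
On at least half of $\K^b$, we have $\|F_b^\phi-f_b\|\ge t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:size}.
For addition we may take $\Omega=[-1,b]^d$, so part (ii) shows that the order $J^{1/p}\epsilon$ in Equation~\ref{eq:size} is optimal for each fixed $b$.
This remains so if the network is also accurate at all sizes below $b$.

No bound of this kind holds for the semigroup network.
Apply Theorem~\ref{thm:universal}(ii) on $[-1,b]^d$, with the sum as target at sizes below $b$ and the sum plus $\bm e_1$ at size $b$.
The resulting networks have $J(\phi)=1$ and arbitrarily small error on pairs, while their truncated error for addition at size $b$ tends to $1$.

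\section{Conclusion and Future Work}
In dimension at least two, both Abelian networks are $L^p$-universal for permutation invariant functions.
For the group network, the Jacobian ratio determines both the worst-case approximation rate and the loss in size generalization.
This suggests controlling the range of the log-determinant when the algebraic bias is wanted, although we have not tested this experimentally.

Several questions remain.
Our flows are deep and their functions $\alpha,\beta$ are steep, so the upper bound controls neither network size nor $K_1K_2$.
We do not know whether the lower bound on $K_1K_2$ is attained.
We also have not determined the rate for smoother targets, or whether gradient descent finds networks like those constructed here.

\appendix
\section{Proofs}

\subsection{Auxiliary Lemmas}
A set is \emph{elementary} if it is a finite union of boxes $\prod_j[a_j,b_j)$ with rational endpoints.
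Elementary sets are closed under unions and differences, and each has elementary subsets of every smaller rational volume.
A \emph{step flow} is a finite composition of layers as in Equation~\ref{eq:layer} whose functions $\alpha,\beta$ are multiples of indicators of bounded boxes in $\R^{d-1}$.
It is a Borel bijection, usually discontinuous.
Let $T_J$ be the step layer that multiplies $x_d$ by $J$ on $[0,1)^{d-1}\times\R$ and fixes all other points.

\begin{lemma}[Rearrangement]\label{lem:move}
Let $J\ge1$ be rational.
Let $A_1,\dots,A_N$ be disjoint elementary sets, and likewise $B_1,\dots,B_N$, with $|A_i|\le|B_i|\le J|A_i|$.
There are additive step flows $P,P'$ such that the composition $\phi=P'T_JP$ satisfies $\phi(A_i)=B_i$ for all $i$.
\end{lemma}
\begin{proof}
First let $J=1$.
All the sets are unions of cubes from a common grid, which we index by $\Z^d$.
One additive step layer can shift the cubes on an axis-parallel line by one position, in either direction, and fix all other cubes.
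Take two such shifts whose lines cross at $\bm z$, with directions $\pm\bm e_j$ and $\pm\bm e_l$, $j\ne l$.
Their commutator is a $3$-cycle on $\bm z$, $\bm z\pm\bm e_j$, $\bm z\pm\bm e_l$.
The supports of the $3$-cycles of this kind inside $\{-R,\dots,R\}^d$ form a connected hypergraph on that set, so these cycles generate its alternating group.
Match the cubes of each $A_i$ with those of $B_i$.
For large $R$ the matching extends to an even permutation of $\{-R,\dots,R\}^d$, which proves this case.

Now let $J>1$ and $v_i=(|B_i|-|A_i|)/(J-1)\in[0,|A_i|]$.
Choose disjoint elementary sets $A_i'$ with $|A_i'|=|A_i|$, each having volume exactly $v_i$ inside $[0,1)^{d-1}\times\R$.
The sets $T_J(A_i')$ are disjoint and elementary, with volumes $|B_i|$.
The first case gives $P$ sending each $A_i$ to $A_i'$, and $P'$ sending each $T_J(A_i')$ to $B_i$.
\end{proof}

\begin{lemma}[Passing to ReLU Networks]\label{lem:relu}
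Let $\phi$ be as in Lemma~\ref{lem:move}.
There are coupling flows $\phi_\delta$ with $J(\phi_\delta)\le J$ and at most one non-additive layer, none if $J=1$, such that $F_k^{\phi_\delta}\to F_k^\phi$ and $S_k^{\phi_\delta}\to S_k^\phi$ in $L^p(\K^k)$ as $\delta\to0$, for every $k$.
\end{lemma}
\begin{proof}
Replace the indicator of each box $B$ by the ReLU network $\max\{0,1-\dist_1(\cdot,B)/\delta\}$, where $\dist_1$ is the $\ell^1$ distance.
The layer replacing $T_J$ has $0\le\alpha\le\log J$, and the others are additive.
Hence $J(\phi_\delta)\le J$.

At any point off the boundary of $B$, the replacement equals the indicator for all small $\delta$.
Step layers and their inverses preserve null sets.
So for almost every $\bm x$, we have $\phi_\delta(\bm x)=\phi(\bm x)$ and $\phi_\delta^{-1}(\bm x)=\phi^{-1}(\bm x)$ for all small $\delta$.
For independent uniform $\bm x_i\in\K$, the vectors $\phi(\bm x_i)$ have densities, and therefore so do their sum and their elementwise product.
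Thus at almost every point of $\K^k$ the networks for $\phi_\delta$ and $\phi$ agree for all small $\delta$.
All functions $\alpha,\beta$ are bounded uniformly in $\delta$, so the outputs on $\K^k$ are too.
Dominated convergence completes the proof.
\end{proof}

\begin{lemma}[Distinct Sums]\label{lem:sidon}
For every $M\ge1$ there are positive integers $s_1,\dots,s_M\le(2n^2M)^n$ such that the sums $s(I)=\sum_{i\in I}s_i$ are distinct for all multisets $I$ of at most $n$ elements of $[M]$.
\end{lemma}
\begin{proof}
Take a prime $q$ with $nM<q\le2nM$ and put $s_i=\sum_{j=1}^n(i^j\bmod q)(nq)^{j-1}$.
Adding at most $n$ of these numbers produces no carries in base $nq$.
So $s(I)$ determines the first $n$ power sums of $I$ modulo $q$.
Since $q>n$, Newton's identities recover the multiset obtained by padding $I$ with zeros to size $n$.
The elements of $[M]$ are distinct and nonzero modulo $q$, so this recovers $I$.
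\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal} and Theorem~\ref{thm:rate}(i)}\label{sec:upper}
Permutation invariant Lipschitz functions are dense among the permutation invariant functions in $L^p$, by approximation followed by averaging over permutations.
We may therefore assume that $f_2,\dots,f_n$ are Lipschitz.
In this subsection, constants $C$ depend on $n,d,p$ and on a common bound for the Lipschitz constants and supremum norms of the $f_k$.

Fix an integer $m\ge1$, put $M=m^d$, and take $s_1,\dots,s_M$ from Lemma~\ref{lem:sidon}.
Tile $\R^d$ by half-open grid cubes of side $1/m$, and let $Q_1,\dots,Q_M$ be those that form $\K$.
Let $\I$ be the family of multisets over $[M]$ with between $2$ and $n$ elements.
It has at most $nM^n$ members.
For $I=\{i_1,\dots,i_k\}\in\I$, let $Q(I)$ be the grid cube containing the value of $f_k$ at the centers of $Q_{i_1},\dots,Q_{i_k}$.
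Fix an elementary unit cube $Q_\infty$ that is disjoint from $\K$ and all $Q(I)$, and lies within distance $C$ of the origin.

We will reserve disjoint elementary sets $Z_I\subset Q(I)$ for the outputs, with total volume at most some $\eta\le1/M$.
Since a grid cube has volume $1/M$, any rational volumes with such a total can be prescribed.
Put $Z=\bigcup_IZ_I$ and $Q_i'=Q_i\setminus Z$.

\begin{lemma}[Invertible Lookup]\label{lem:lookup}
Let $\diamond$ be $+$ or $\otimes$, and let $J\ge1$ be rational.
Let $Z_\infty\subset Q_\infty$ be elementary, and let $D_i$ $(i\in[M])$, $L_I$ $(I\in\I)$ and $L_\infty$ be pairwise disjoint elementary sets.
Put $W=\bigcup_iD_i\cup\bigcup_IL_I$, and suppose that:
\begin{enumerate}
\item[(a)] $D_{i_1}\diamond\dots\diamond D_{i_k}\subset L_I$ for every $I=\{i_1,\dots,i_k\}\in\I$;
\item[(b)] every $\diamond$-product of between $2$ and $n$ points of $W$ lies in $W\cup L_\infty$;
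\item[(c)] each pair $(A,B)$ among $(Q_i',D_i)$, $(Z_I,L_I)$ and $(Z_\infty,L_\infty)$ satisfies $|A|\le|B|\le J|A|$.
\end{enumerate}
Then, for some coupling flow of the kind in Lemma~\ref{lem:relu}, the network built from $\diamond$ has $L^p$ error at most $C(1/m+\eta^{1/p})$ at each size $2,\dots,n$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:move} to the pairs in (c), obtaining a step flow $\phi$.
Since $\phi(\K)\subset W$, condition (b) places every output in $\K\cup Z\cup Z_\infty$.
So the error is at most $C$ everywhere.
If no input lies in $Z$, then $\bm x_j\in Q_{i_j}'$ for some $i_1,\dots,i_k$.
By (a), the output then lies in $Z_I\subset Q(I)$, and the error is at most $C/m$.
The remaining tuples have volume at most $n\eta$.
This gives the bound for the step flow, and Lemma~\ref{lem:relu} transfers it to a coupling flow after increasing $C$.
\end{proof}

\paragraph{The Group Network.}
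Let $\eta=1/\lceil m^{\max\{d,p\}}\rceil$, and give each $Z_I$ volume $\eta/(nM^n)$.
Define
\begin{align}
    D_i&=\Bigl[\frac{ns_i}M,\frac{ns_i}M+|Q_i'|\Bigr)\times[0,1)^{d-1},\\
    L_I&=\Bigl[\frac{ns(I)}M,\frac{n(s(I)+1)}M\Bigr)\times[0,n)^{d-1}.
\end{align}
Since $|Q_i'|\le1/M$, condition (a) holds, and these sets are disjoint by Lemma~\ref{lem:sidon}.
Their union $W$ lies in the box
\begin{equation}
    B=\Bigl[0,\frac{n(n\max_is_i+1)}M\Bigr)\times[0,n)^{d-1}.
\end{equation}
The dilate $nB$ contains every sum of at most $n$ points of $B$, so (b) holds with $L_\infty=nB\setminus W$.
Take $Z_\infty=Q_\infty$.
As $M\le\max_is_i\le(2n^2M)^n$, we have $1\le|B|\le|L_\infty|\le CM^{n-1}$.
Also $|D_i|=|Q_i'|$ and $|L_I|/|Z_I|=n^{d+1}M^{n-1}/\eta$.
Thus (c) holds with ratio $C_0m^\kappa$, for an integer $C_0$ depending only on $n,d$.

Lemma~\ref{lem:lookup} now gives error at most $C/m$ with $J(\phi)\le C_0m^\kappa$.
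Letting $m\to\infty$ proves Theorem~\ref{thm:universal}(i).
For Theorem~\ref{thm:rate}(i), take $m=\lfloor(J/C_0)^{1/\kappa}\rfloor$ if $J\ge C_0$, and let $\phi$ be the identity otherwise.

\paragraph{The Semigroup Network.}
For $0<a<b$ and $R>0$, consider the compact set
\begin{equation}
    H(a,b;R)=\{\bm z\in\R_{>0}^d:\ a\le z_1\cdots z_d\le b,\ |\log z_j|\le R\text{ for all }j<d\}.
\end{equation}
Integrating over $z_d$ first shows that both this set and its interior have volume $(b-a)(2R)^{d-1}$.
Moreover,
\begin{equation}\label{eq:hyperbolic}
    H(a,b;R)\otimes H(a',b';R')\subset H(aa',bb';R+R').
\end{equation}
Keep $m$ fixed, let $R$ be large, and put $\tau=(2R)^{1-d}$ and $g=2^{n+1}$.
Since $d\ge2$, we have $\tau\to0$ as $R\to\infty$.
The constants in $O(\cdot)$ below may depend on $m$.
For a multiset $I$ of size $1\le k\le n$, let
\begin{equation}
    H_I=H\bigl(\tau^kg^{s(I)},(2\tau)^kg^{s(I)};kR\bigr).
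\end{equation}
For large $R$ these sets are disjoint.
For equal sizes this follows from $2^k<g$ and Lemma~\ref{lem:sidon}, and for different sizes it follows from $\tau\to0$.
We have $|H_{\{i\}}|=g^{s_i}>1$, whereas $|H_I|=O(\tau)$ for $I\in\I$.
With $g'=3g^{\max_is_i}$ and $R$ large, all the $H_I$ lie in the interior of $H'=H(\tau^{n+1},g'\tau;2nR)$.
Products of between $2$ and $n$ points of $H'$ lie in $H''=H(\tau^{n(n+1)},(g'\tau)^2;2n^2R)$, and $|H''|=O(\tau)$.

Using a fine grid, choose elementary sets $L_I$, $I\in\I$, with $H_I\subset L_I\subset H'$ and $|L_I|\le2|H_I|$, disjoint from each other and from all $H_{\{i\}}$.
Their total volume $\eta$ is $O(\tau)$, so for large $R$ we can reserve sets $Z_I$ with $|Z_I|=|L_I|$.
Next choose elementary sets $D_i\subset H_{\{i\}}$ with $|D_i|=|Q_i'|$.
Finally, cover $H''$ by an elementary set of volume at most $1$, remove $W$ from it to obtain $L_\infty$, and choose $Z_\infty\subset Q_\infty$ with $|Z_\infty|=|L_\infty|$.

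Condition (a) follows from Equation~\ref{eq:hyperbolic}, condition (b) follows from $W\subset H'$, and (c) holds with $J=1$.
Lemma~\ref{lem:lookup} gives an additive coupling flow with error at most $C(1/m+\eta^{1/p})$.
Taking first $m$ and then $R$ large proves Theorem~\ref{thm:universal}(ii).
\qed

\subsection{Proof of Proposition~\ref{prop:table}}\label{sec:table}
We use the mean value theorem of \citet{siegel}.
For $d\ge2$ and $v>0$, there is a probability measure on the lattices $\Gamma\subset\R^d$ of covolume $v$ such that
\begin{equation}\label{eq:siegel}
    \E\sum_{\bm\xi\in\Gamma\setminus\{\bm0\}}h(\bm\xi)=\frac1v\int_{\R^d}h
\end{equation}
for every continuous $h$ with compact support.
By monotone convergence, it also holds for every continuous $h\ge0$.

\paragraph{Step 1: Choosing the Table.}
Let $N=M^n$ and $\theta=10^{-5}$.
Given points $\bm a_{k,i}\in\R^d$, write $\bm a(\bm i)=\sum_k\bm a_{k,i_k}$.
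We claim that for large $M$ there is a table $\sigma$ such that
\begin{equation}\label{eq:discrete}
    \frac1N\sum_{\bm i}\sigma(\bm i)G(\bm a(\bm i))\le\frac1{16}
\end{equation}
for all choices of points and all $G:\R^d\to\{-1,0,1\}$ that are nonzero on at most $\theta N$ of the distinct sums $\bm a(\bm i)$.

The level sets of $\bm i\mapsto\bm a(\bm i)$ partition $[M]^n$.
To count the possible partitions, let $\chi(\bm i)\in\R^{nM}$ be the indicator vector of $\{(k,i_k):k\in[n]\}$.
Consider the span of all differences $\chi(\bm i)-\chi(\bm i')$ with $\bm a(\bm i)=\bm a(\bm i')$.
The linear map sending the $(k,i)$-th unit vector to $\bm a_{k,i}$ vanishes on this span.
So $\bm a(\bm i)=\bm a(\bm i')$ exactly when $\chi(\bm i)-\chi(\bm i')$ lies in the span, and the span determines the partition.
It is generated by a list of $nM$ differences, possibly including zeros.
Hence there are at most $N^{2nM}$ partitions.

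A partition has at most $N$ classes.
There are at most $(2e/\theta)^{\theta N}\le e^{N/1024}$ ways to select at most $\theta N$ classes and give them signs.
So at most $N^{2nM}e^{N/1024}$ functions $\bm i\mapsto G(\bm a(\bm i))$ occur.
For each of them, a uniformly random $\sigma$ violates Equation~\ref{eq:discrete} with probability at most $e^{-N/512}$, by Hoeffding's inequality.
Since $n\ge2$, we have $2nM\log N=o(N)$, and a union bound proves the claim.
Fix such a $\sigma$.

\paragraph{Step 2: Choosing a Lattice.}
Let the densities $w_{k,i}\le\Delta$ be given, and put $V=1/(256n^2\Delta)$.
For a lattice $\Lambda$ of covolume $V$, give $\R^d/\Lambda$ its uniform probability measure.
A vector with density $w$, reduced modulo $\Lambda$, has density $\bar w(\bm t)=V\sum_{\bm z\in\Lambda}w(\bm t+\bm z)$.
The Fourier coefficients of $\bar w$ are the values $\hat w(\bm\xi)=\int w(\bm x)e^{-2\pi\mathrm i\bm\xi\cdot\bm x}d\bm x$ on the dual lattice $\Lambda^*$, which has covolume $1/V$.
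Thus
\begin{equation}
    \|\bar w-1\|_{L^2}^2=\sum_{\bm\xi\in\Lambda^*\setminus\{\bm0\}}|\hat w(\bm\xi)|^2.
\end{equation}
The function $h=(nM)^{-1}\sum_{k,i}|\hat w_{k,i}|^2$ is continuous, and $\int h\le\Delta$ by Plancherel's theorem.
Applying Equation~\ref{eq:siegel} to $\Lambda^*$, we find a lattice with $(nM)^{-1}\sum_{k,i}\|\bar w_{k,i}-1\|_{L^2}^2\le V\Delta=(16n)^{-2}$.
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:flat}
    \frac1M\sum_{k,i}\|\bar w_{k,i}-1\|_{L^1}\le\frac1{16}.
\end{equation}

\paragraph{Step 3: Sampling from Common Cosets.}
Draw independent uniform cosets $\bm t_1,\dots,\bm t_n\in\R^d/\Lambda$.
Given these, draw each $\bm a_{k,i}$ independently from the coset $\bm t_k$, with probabilities proportional to $w_{k,i}$.
If the total weight is zero or infinite, use the representative in a fixed fundamental domain.

Had $\bm t_k$ been drawn with density $\bar w_{k,i}$, the point $\bm a_{k,i}$ would have density $w_{k,i}$.
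Its actual law therefore differs from that density by a signed measure of total variation at most $\|\bar w_{k,i}-1\|_{L^1}$.
For fixed $\bm i$, the points $\bm a_{1,i_1},\dots,\bm a_{n,i_n}$ are independent, so
\begin{equation}
    \Bigl|\E\,G(\bm a(\bm i))-\int G\cdot(w_{1,i_1}*\dots*w_{n,i_n})\Bigr|\le\sum_k\|\bar w_{k,i_k}-1\|_{L^1}.
\end{equation}
By Equation~\ref{eq:flat}, the left side of Equation~\ref{eq:cor} is within $1/16$ of the expectation of the left side of Equation~\ref{eq:discrete}.

All the sums $\bm a(\bm i)$ lie in the single uniform coset $\bm t_1+\dots+\bm t_n$.
The expected number of points of this coset in $\{G\ne0\}$ is $|\{G\ne0\}|/V$.
Suppose that $|\{G\ne0\}|<\theta NV/16$.
By Markov's inequality, Equation~\ref{eq:discrete} then applies with probability at least $15/16$, and its left side is always at most $1$.
So the left side of Equation~\ref{eq:cor} is at most $3/16$, a contradiction.
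This proves the proposition with $c_n=\theta/(4096n^2)$.
\qed

\subsection{Proof of Theorem~\ref{thm:rate}(ii)}\label{sec:lower}
Constants in this subsection depend only on $n,d,p$.

\paragraph{The Target.}
Let $r=1/(2n+4)$ and $R_k=[2kr,(2k+1)r]\times[0,r]^{d-1}$ for $k=0,\dots,n+1$.
These cubes lie in $\K$, at mutual distance at least $r$.
Write $U=R_{n+1}$, and let $\bm u$ be its center.
Let $m\ge2$ be large enough that Proposition~\ref{prop:table} gives a table $\sigma$ for $M=m^d$, and put $\epsilon=r/(2m)$.
For $0\le k\le n$, choose closed cubes $Q_{k,1},\dots,Q_{k,M}\subset R_k$ of side $\epsilon$, at mutual distance at least $\epsilon$.
Their union $P_k$ has volume $v=(r/2)^d$.

For $j\in\{0,1\}$ and $\bm i\in[M]^n$, define
\begin{align}
    \Pi_{j,\bm i}&=Q_{j,i_1}\times Q_{2,i_2}\times\dots\times Q_{n,i_n},\\
    \Theta_j&=U\times R_j\times R_3\times\dots\times R_n,
\end{align}
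where $\Theta_j=U\times R_j$ if $n=2$.
Let $A$ be the union of the sets $\Pi_{j,\bm i}$ with $\sigma(\bm i)=1$ and their images under all permutations of the $n$ arguments.
Let $A'$ be the union of the images of $\Theta_0$ under these permutations.
Put
\begin{equation}\label{eq:target}
    f=\bm u+h\bm e_1,\qquad h=\max\{0,\ \epsilon-\dist(\cdot,A),\ r-\dist(\cdot,A')\}.
\end{equation}
Then $f\in\mathcal F_n$.
The separation of the cubes gives
\begin{equation}\label{eq:values}
    h=\frac{1+\sigma(\bm i)}2\,\epsilon\ \text{ on }\Pi_{j,\bm i},\qquad h=r\ \text{ on }\Theta_0,\qquad h=0\ \text{ on }\Theta_1.
\end{equation}
Let $\phi$ satisfy Equation~\ref{eq:ratio}, write $F=F_n^\phi$, and suppose that
\begin{equation}\label{eq:assume}
    \|F-f\|_p\le\gamma\epsilon,\qquad\gamma=v^n/100.
\end{equation}
We show that this forces $J\ge c'm^\kappa$ for a constant $c'>0$.

\paragraph{Associativity Confines the Outputs.}
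Let $X_0,\dots,X_n$ be independent, with $X_k$ uniform on $P_k$.
Let $X'$ be an independent copy of $(X_3,\dots,X_n)$, which is empty if $n=2$.
For $j\in\{0,1\}$, put $Y_j=F(X_j,X_2,\dots,X_n)$, and let $\mathcal A_j$ be the event
\begin{equation}
    \|Y_j-f(X_j,X_2,\dots,X_n)\|<\epsilon/2.
\end{equation}
The input tuple has density at most $v^{-n}$, and $\|F-f\|_1\le\gamma\epsilon$.
So Markov's inequality gives $\Pr(\mathcal A_j)\ge0.98$.
On $\mathcal A_j$, the point $Y_j$ lies in the open ball $B$ of radius $3\epsilon/2$ about $\bm u$, and $B\subset U$ because $m\ge2$.

The definition of $F$ gives the identity
\begin{equation}\label{eq:assoc}
    F(Y_0,X_1,X')=F(Y_1,X_0,X'),
\end{equation}
since $\phi$ sends both sides to the sum of the values of $\phi$ at $X_0,\dots,X_n$ and at the entries of $X'$.
Call a tuple in $\K^n$ \emph{bad} if $\|F-f\|\ge r/2$ there.
By Equation~\ref{eq:assume}, the bad tuples have volume at most $(2\gamma\epsilon/r)^p$.
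On $\mathcal A_0\cap\mathcal A_1$, the two tuples in Equation~\ref{eq:assoc} lie in $\Theta_1$ and $\Theta_0$, where the values of $f$ are at distance $r$.
At least one of them is therefore bad.
Hence we can fix $j\in\{0,1\}$ with
\begin{equation}
    \Pr\bigl(\mathcal A_j\text{ holds and }(Y_j,X_{1-j},X')\text{ is bad}\bigr)\ge0.48.
\end{equation}
Define the Borel set
\begin{equation}
    E=\bigl\{\bm y\in B:\ \Pr\bigl((\bm y,X_{1-j},X')\text{ is bad}\bigr)\ge0.1\bigr\}.
\end{equation}
Since $Y_j$ is independent of $(X_{1-j},X')$, the probability that $Y_j\in B\setminus E$ and $(Y_j,X_{1-j},X')$ is bad is at most $0.1$.
Thus
\begin{equation}\label{eq:mass}
    \Pr(\mathcal A_j\text{ holds and }Y_j\in E)\ge0.38.
\end{equation}
Fubini's theorem gives $0.1\,v^{n-1}|E|\le(2\gamma\epsilon/r)^p$, and also $|E|\le|B|\le(3\epsilon)^d$.
Together these yield
\begin{equation}\label{eq:small}
    |E|\le C\epsilon^{\max\{d,p\}}.
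\end{equation}

\paragraph{The Table Needs Volume.}
Define $G=0$ outside $\phi(E)$.
For $\bm y\in E$, put $G(\phi(\bm y))=1$ if $y_1>u_1+\epsilon/2$, and $G(\phi(\bm y))=-1$ otherwise.
Let $w_{1,i}$ be the density of the image under $\phi$ of a uniform point of $Q_{j,i}$.
For $k\ge2$, define $w_{k,i}$ in the same way from $Q_{k,i}$.
By Equation~\ref{eq:ratio}, these densities exist and are bounded by $\Delta=1/(\lambda\epsilon^d)$.

Let $\bm i$ be the random index with $(X_j,X_2,\dots,X_n)\in\Pi_{j,\bm i}$.
It is uniform on $[M]^n$, and given $\bm i$, the vector $\phi(Y_j)$ has density $w_{1,i_1}*\dots*w_{n,i_n}$.
So the left side of Equation~\ref{eq:cor} equals $\E[\sigma(\bm i)G(\phi(Y_j))]$.
On $\mathcal A_j$, Equation~\ref{eq:values} shows that $\sigma(\bm i)G(\phi(Y_j))$ is the indicator of $Y_j\in E$.
By Equation~\ref{eq:mass}, the expectation is at least $0.38-0.02>1/4$.
Proposition~\ref{prop:table} now gives
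\begin{equation}
    J\lambda|E|\ge|\phi(E)|\ge c_nM^n\lambda\epsilon^d.
\end{equation}
With Equation~\ref{eq:small}, $M=m^d$ and $\epsilon=r/(2m)$, this implies $J\ge c'm^\kappa$.

Given $J\ge1$, choose the least admissible $m$ with $c'm^\kappa>J$.
Then $m\le CJ^{1/\kappa}$, and Equation~\ref{eq:assume} fails for every $\phi$ with $J(\phi)\le J$.
The error thus exceeds $\gamma\epsilon\ge cJ^{-1/\kappa}$.

\paragraph{Associative Targets.}
Let $n=2$ and $p\le d$.
Omit the term $r-\dist(\cdot,A')$ from Equation~\ref{eq:target}, and use the resulting formula on all of $\R^d\times\R^d$.
This $f$ is commutative and $1$-Lipschitz, takes values in $U$, and equals $\bm u$ whenever one argument lies in $U$.
Both bracketings of any triple therefore give $\bm u$, so $f$ is associative.
Under Equation~\ref{eq:assume}, Equations~\ref{eq:mass} and~\ref{eq:small} hold directly with $j=0$ and $E=B$.
The rest of the argument is unchanged.
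\qed

\subsection{Proof of Theorem~\ref{thm:size}}\label{sec:size}
\paragraph{Part (i).}
Let $X_1,\dots,X_b$ be independent and uniform on $\K$, and put $Y_k=F_k^\phi(X_1,\dots,X_k)$.
With $\lambda$ as in Equation~\ref{eq:ratio}, the vector $\phi(X_1)$ has density at most $1/\lambda$.
Convolution preserves this bound, so it also holds for $\phi(Y_k)$.
Hence $\Pr(Y_k\in E)\le|\phi(E)|/\lambda\le J|E|$ for every Borel set $E$.

Let $\delta_k=\min\{1,\|Y_k-f_k(X_1,\dots,X_k)\|\}$, so that $\delta_1=0$.
For $k<b$,
\begin{equation}
    \delta_{k+1}\le\delta_k+\mathbf 1_{\{Y_k\in\Omega\}}\,\|F_2^\phi(Y_k,X_{k+1})-Y_k\circ X_{k+1}\|.
\end{equation}
This is trivial if $\delta_k=1$.
Otherwise $Y_k\in\Omega$, and it follows from $Y_{k+1}=F_2^\phi(Y_k,X_{k+1})$ and the Lipschitz assumption on $\circ$.
The pair $(Y_k,X_{k+1})$ has density at most $J$, so the last term has $L^p$ norm at most $J^{1/p}\epsilon$.
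Summing over $k$ with Minkowski's inequality gives Equation~\ref{eq:size}.

\paragraph{Part (ii).}
Put $a=1/(2b)$ and $\eta=4b^2/J\le1/(2b)$.
The intervals $I_k=[ka,k(a+a^2)]$, $k=1,\dots,b$, are disjoint and lie in $(0,1)$.
Let $g:\R\to\R$ satisfy $g(s+1)=g(s)+1$, and map $[0,1-\eta]$ onto $I_1$ and $[1-\eta,1]$ onto $[a+a^2,1+a]$ by increasing affine maps.
Its slopes lie in $[a^2,1/\eta]$, and $|g(s)-s|\le1$.
Let $\psi:\R\to[0,b]$ be continuous, piecewise linear and $1$-periodic, with $\psi=k$ on $I_k$ for $k<b$ and $\psi=b-1$ on $I_b$.
For an integer $N\ge J^{1/p}/t$, define
\begin{equation}
    \phi(\bm x)=\bigl(g(Nx_1)/N,\ x_2+t\psi(g(Nx_1)),\ x_3,\dots,x_d\bigr).
\end{equation}
This is a homeomorphism with Jacobian determinant $g'(Nx_1)$, so $J(\phi)\le1/(a^2\eta)=J$.

Consider $k\le b$ inputs, and put $\xi_i=g(N(\bm x_i)_1)$.
The first coordinate of $F_k^\phi-f_k$ is at most $(k+1)/N$ in absolute value.
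The second coordinate equals
\begin{equation}\label{eq:second}
    t\Bigl(\sum_{i=1}^k\psi(\xi_i)-\psi\Bigl(\sum_{i=1}^k\xi_i\Bigr)\Bigr),
\end{equation}
which is at most $tb^2$ in absolute value.
The other coordinates vanish.

On any translate of $\K^k$, all the $\xi_i$ lie in $I_1+\Z$ except on a set of volume at most $b\eta\le1/2$.
Outside that set their sum lies in $I_k+\Z$, so the expression in Equation~\ref{eq:second} is $0$ for $k<b$ and $t$ for $k=b$.
This proves the claim at size $b$.
For $k<b$, the $L^p$ error is at most $tb^2(b\eta)^{1/p}+b/N\le(4b^5+b)\,tJ^{-1/p}$.
\qed

\end{document}
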